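# Polynomial-Time Offline Learning of Correlated Equilibria in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline multi-agent reinforcement learning seeks an equilibrium of a Markov game from logged episodes. In tabular general-sum games this is statistically possible under unilateral coverage, but the known learners search over entire policy classes. We determine when it is possible in polynomial time. We give a model-based algorithm, *Threat-VI*, that learns an $\varepsilon$-correlated equilibrium in polynomial time for every fixed number of players. For two players it uses $\widetilde O(C^\star H^3S(A+B)/\varepsilon^2)$ episodes, which is minimax optimal up to logarithms. Its output uses memory, and the exponent of its running time is linear in the number of players. We prove that both features are necessary. Learning a Markov coarse correlated equilibrium is NP-hard with two players and horizon three, and a sublinear exponent would refute the randomized exponential time hypothesis.

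## 1 Introduction

Multi-agent reinforcement learning (MARL) is usually modeled by Markov games, in which several players with their own rewards steer a common state. Offline MARL asks for an equilibrium from logged episodes alone. The standard assumption on the logs is *unilateral coverage*: they cover one Nash equilibrium (NE) and every deviation from it by a single player [2, 3]. Since NE of general-sum games are hard to compute, the usual computational targets are correlated equilibria (CE) and coarse correlated equilibria (CCE). Both can be found by backward induction when the game is known. Both can also be learned efficiently by interacting with it [9, 10, 11].

*The obstacle offline is that the learner must choose among equilibria.* A state may have several equilibria that the data can verify. The one selected there changes the incentives at earlier states, and a wrong choice can leave no earlier equilibrium that the data can verify. Zero-sum games have unique values and avoid this difficulty [4].

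For general-sum games, Cui and Du [3] obtained polynomial sample complexity by minimizing an estimated equilibrium gap over all product policies. Zhang, Bai and Jiang [5] extended this approach to CE and CCE. Both methods require a global search. To our knowledge, the following question has remained open even for two players.

> *Can a CE or CCE of a general-sum Markov game be learned in polynomial time from offline data with unilateral coverage?*

### 1.1 Contribution

Our starting point is the algorithm of Li et al. [1] for offline *robust zero-sum* games. Their two players face different worst-case kernels, so their values are not opposite. The algorithm solves a separate zero-sum recursion for each player, with Bernstein penalties, and gives each player the strategy from the opponent's recursion. That strategy caps the opponent's best-response value.

We use such a strategy as a *threat*. Threats can be computed one player at a time, without selecting an equilibrium. It then remains to choose the play before any deviation, which is a convex problem. Write $m$ for the number of players, $S$ for the number of states, $H$ for the horizon, and $C^\star$ for the coverage coefficient of Definition 4.1.

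**(i) Polynomial time.** Threat-VI learns an $\varepsilon$-CE in polynomial time for every fixed $m$. It knows neither the behavior policy nor $C^\star$.

**(ii) Optimal sample complexity for two players.** With $A$ and $B$ actions, $\widetilde O(C^\star H^3S(A+B)/\varepsilon^2)$ episodes suffice for all $\varepsilon\in(0,H]$, and a lower bound matches this rate. The main new tool is Lemma C.3. It replaces any choice of continuation values by the projections of a single point, almost preserving the mean and at most slightly increasing the variance.

**(iii) Memory is necessary.** Unless NP = RP, no polynomial-time learner outputs a Markov CCE, even with two players and constant horizon, accuracy and coverage.

**(iv) The exponent in $m$ is necessary.** Under the randomized exponential time hypothesis (ETH), the exponent $O(m)$ cannot be reduced to $o(m)$, whatever form the output takes. For unbounded $m$ the problem is NP-hard.

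**Table 1.** Two-player general-sum games under unilateral coverage. Logarithms are omitted, and $\widehat C$ is the empirical unclipped coefficient of [3].

| Result | Output | Episodes | Time |
|---|---|---|---|
| SBSM [3] | Markov NE | $\widehat CH^4S^2(A+B)/\varepsilon^2$ | search over policies |
| BCEL [5] | Markov NE, CE or CCE | depends on the classes used | search over policies |
| **Theorem 4.2** | CE with memory | $C^\star H^3S(A+B)/\varepsilon^2$ | **polynomial** |
| Theorem 4.4 | Markov CCE | any number | NP-hard |
| Theorem 4.6 | any CCE | at least $C^\star H^3S(A+B)/\varepsilon^2$ | unrestricted |

### 1.2 Related Work

**Offline MDPs and zero-sum games.** Two-stage subsampling and clipped concentrability originate in [6]. Yan et al. [4] introduced the unilateral clipped coefficient and decoupled value iteration for standard zero-sum games, and [1] adapted them to players with different value functions. We borrow these ideas and prove the versions we need.

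**Offline general-sum games.** Bounding deviations from above and obedient play from below is the principle of [3, 5]. Chen and Zhang [7] efficiently learn KL-regularized CCE in one-step games, assuming coverage around a known reference policy. Nika et al. [8] report a quasi-polynomial CCE procedure in a different model, with linear games and corrupted preference data.

**Equilibrium selection in known games.** Computing equilibria with minimax threats is classical [13]. So is recursion over sets of continuation values [14], which underlies algorithms for optimal CE [15, 16, 17]. The closest work is that of Gan and Majumdar [17]. They approximate optimal CE of a known game in polynomial time for fixed $m$, and prove that *optimal* Markov CE are NP-hard; see also [18]. Our algorithm must additionally handle estimation error and missing data. Our hardness results concern finding *any* equilibrium, which is easy in a known finite-horizon game.

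## 2 Problem Formulation

A Markov game has $m\ge2$ players, a state space $\mathcal S$ of size $S$, a horizon $H$, and an initial distribution $\varrho$. Player $i$ has an action set $\mathcal A_i$ of size $A_i$, and $\mathcal A=\prod_i\mathcal A_i$. Playing $\mathbf a\in\mathcal A$ in state $s$ at step $h$ gives rational rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and a next state drawn from $P_{h,s,\mathbf a}$. When $(h,s,\mathbf a)$ is clear, we write $PV$ and $\mathrm{Var}_P(V)$ for the mean and variance of $V$ under this distribution.

**Policies and deviations.** A policy $\pi$ uses a random seed, the states so far, and the joint actions played so far to recommend a joint action. Each player is told only its own recommendation. The policy is *Markov* if it draws each recommendation afresh from a table $\pi_h(\cdot\mid s)$. The expected return of player $i$ when everyone obeys is $V_i^\pi$.

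A *deviation* $\phi$ of player $i$ chooses actions, possibly at random, from the history and that player's recommendations so far. Its return when the others obey is $V_i^{\phi\diamond\pi}$. A deviation is *coarse* if it ignores the recommendations.

**Equilibria.** Define
$$\mathrm{Gap}(\pi)=\max_i\sup_\phi\big(V_i^{\phi\diamond\pi}-V_i^\pi\big).$$
The policy is an $\varepsilon$-CE if $\mathrm{Gap}(\pi)\le\varepsilon$. This is the extensive-form notion [12], in which recommendations arrive step by step as in [9, 10]. The policy is an $\varepsilon$-CCE if the same bound holds for coarse deviations, so every $\varepsilon$-CE is an $\varepsilon$-CCE. A Markov NE is a product Markov policy with gap zero. It is *perfect* if its gap is zero from every step and state.

**Offline dataset.** The dataset $\mathcal D$ contains an even number $K$ of independent episodes, with rewards. They start from a distribution $\varrho^{\mathsf b}$ and follow an unknown, possibly correlated, Markov behavior policy. Its occupancy at step $h$ is $d_h^{\mathsf b}(s,\mathbf a)$. The occupancy of a policy $\pi$ started from $\varrho$ is $d_h^\pi(s,\mathbf a)$.

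**Our goal.** We want to compute an $\varepsilon$-CE from $\mathcal D$ with few episodes and little time. Running time includes reading the data and executing the output policy for one episode.

## 3 Algorithm Design

Given $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, set
$$\zeta=\frac1{\lceil32mH/\varepsilon\rceil},\qquad R=\frac{(m+1)H^2}{\zeta},\qquad \mathcal Z=\Big(\tfrac{\zeta}{m+1}\mathbb Z\cap[-R,R]\Big)^{m+1},$$
$$\iota=\Big\lceil\log\frac{8(m+1)|\mathcal Z||\mathcal A|SH}{\delta}\Big\rceil .$$
The grid $\mathcal Z$ will be the memory of the output policy. Its size is $(mH^2/\varepsilon)^{O(m)}$.

To track total welfare, we add a fictitious player $0$, who has no actions, with reward
$$r_{0,h}=1-\frac1m\sum_{i=1}^m r_{i,h}\in[0,1].\tag{1}$$

### 3.1 Building an Empirical Game

**Algorithm 1 (two-stage subsampling, adapted from [6, 1]).**

1. Split the episodes into an auxiliary half and a main half. Let $N_h^{\mathsf a}(s,\mathbf a)$ be the visit counts in the auxiliary half.
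2. Set $N_h(s,\mathbf a)=\lfloor(N_h^{\mathsf a}(s,\mathbf a)-5\iota)_+/4\rfloor$.
3. Keep the first $N_h(s,\mathbf a)$ transitions from $(h,s,\mathbf a)$ in the main half, and abort if there are too few. Let $\widehat P_{h,s,\mathbf a}$ be their empirical distribution.

Write $\kappa_h(s,\mathbf a)=\iota/\max\{N_h(s,\mathbf a),\iota\}\in(0,1]$.

**Lemma 3.1.** *With probability at least $1-4HS|\mathcal A|e^{-\iota}$, Algorithm 1 does not abort, and $\kappa_h(s,\mathbf a)\le64\iota/(Kd_h^{\mathsf b}(s,\mathbf a))$ for all $(h,s,\mathbf a)$.*

**Penalty term.** For $V\in[0,H]^{\mathcal S}$ and $0\le i\le m$, define the optimistic backup
$$(\widehat T_{i,h}V)(s,\mathbf a)=\min\Big\{\big\lceil r_{i,h}+\widehat PV+\beta\big\rceil_\zeta,\,H\Big\},\qquad \beta=2\sqrt{\kappa_h\mathrm{Var}_{\widehat P}(V)}+5H\kappa_h .$$
Here $\lceil\cdot\rceil_\zeta$ rounds up to a multiple of $\zeta$. If $N_h(s,\mathbf a)\le\iota$, the backup is defined to be $H$, so only observed rewards are needed.

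### 3.2 Optimistic Value Iteration with Threats

For each state, the algorithm builds a polytope $\mathcal W_h(s)\subseteq[0,H]^{m+1}$ of bounds that it can certify simultaneously. Coordinate $i\ge1$ bounds the best return player $i$ can obtain by deviating. Coordinate $0$ bounds the return of player $0$ when everyone obeys.

**Algorithm 2 (Threat-VI).** Run Algorithm 1. Set $U_{i,H+1}=0$, $\mathcal W_{H+1}(s)=\{0\}$ and $X_{H+1}(s,z)=0$. For $h=H,\dots,1$ and every $s$, do the following, breaking ties deterministically.

1. **Threats.** For $i\in[m]$, set $G_{i,h}=\widehat T_{i,h}U_{i,h+1}$ and
$$U_{i,h}(s)=\min_{\nu\in\Delta(\mathcal A_{-i})}\max_{b\in\mathcal A_i}\ \mathbb E_{\mathbf a_{-i}\sim\nu}\,G_{i,h}(s,b,\mathbf a_{-i}).\tag{2}$$
Store a minimizer $\nu_{i,h}(s)$.

2. **Continuations.** For $0\le i\le m$ and $z'\in\mathcal Z$, set $Q_{i,h}(s,\mathbf a,z')=\big(\widehat T_{i,h}X_{i,h+1}(\cdot,z')\big)(s,\mathbf a)$.

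3. **Value set.** For $q\in\Delta(\mathcal A\times\mathcal Z)$, let $\Phi_0(q)=\mathbb E_q\,Q_{0,h}(s,\mathbf a,z')$. For $i\in[m]$, let
$$\Phi_i(q)=\sum_{a_i}\max\Big\{\sum_{\mathbf a_{-i},z'}q(\mathbf a,z')Q_{i,h}(s,\mathbf a,z'),\ \ \max_{b\in\mathcal A_i}\sum_{\mathbf a_{-i},z'}q(\mathbf a,z')G_{i,h}(s,b,\mathbf a_{-i})\Big\}.\tag{3}$$
Define $\mathcal W_h(s)=\{x\in[0,H]^{m+1}:x\ge\Phi(q)\text{ for some }q\}$.

4. **Projection.** For each $z\in\mathcal Z$, if $h\ge2$, let $X_h(s,z)$ be the Euclidean projection of $z$ onto $\mathcal W_h(s)$. If $h=1$, let it minimize $\ell(x)=mx_0+\sum_{i=1}^mx_i$ over $\mathcal W_1(s)$. Store a distribution $q_h(\cdot\mid s,z)$ witnessing that $X_h(s,z)\in\mathcal W_h(s)$.

Each $\Phi_i$ is convex and piecewise linear, with values in $[0,H]$. Thus $\mathcal W_h(s)$ is a nonempty convex polytope.

**Output policy.** The policy $\widehat\pi$ starts with $z_1=0$. While everyone has obeyed, it draws $(\mathbf a_h,z_{h+1})\sim q_h(\cdot\mid s_h,z_h)$ and recommends $\mathbf a_h$. Suppose player $i$ is the first to disobey, with ties broken by index. At every later step $h$, the policy draws the others' recommendations afresh from $\nu_{i,h}(s_h)$ and recommends a fixed action to $i$.

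## 4 Performance Guarantees

**Unilateral clipped concentrability.** Let $\Lambda=\sum_i\prod_{j\ne i}A_j$. For two players $\Lambda=A+B$, and the next definition is the one in [4, 1] without uncertainty sets.

**Definition 4.1.** For a Markov NE $\pi^\star$, let
$$C^\star=\sup_{i,\pi_i,h,s,\mathbf a}\frac{\min\{d_h^{\pi_i,\pi^\star_{-i}}(s,\mathbf a),\,1/(S\Lambda)\}}{d_h^{\mathsf b}(s,\mathbf a)},$$
where $\pi_i$ ranges over Markov policies of player $i$ and $0/0=0$.

**Theorem 4.2 (Upper bound for Threat-VI).** *There is an absolute constant $c_0$ with the following property. For any $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and Markov NE $\pi^\star$, if*
$$K\ge c_0\,\frac{m^3C^\star H^3S\Lambda\,\iota}{\varepsilon^2},$$
*then $\mathrm{Gap}(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$. The running time is polynomial in the input length, $S$, $|\mathcal A|$ and $(mH^2/\varepsilon)^m$.*

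**Remark 4.3.** It is enough for the data to cover a Markov CE. In that case set $\Lambda=|\mathcal A|$ and let Definition 4.1 range over all deviations. The proof uses the product form of $\pi^\star$ only in Lemma C.2, where the trivial support bound $S|\mathcal A|$ then applies.

In the next two theorems, the learner knows $\varrho$ and a bound on $C^\star$, and may request as many episodes as it has time to read. Both theorems hold even if $\pi^\star$ is pure and perfect, $\varrho^{\mathsf b}=\varrho$, and the clipping is removed from Definition 4.1.

**Theorem 4.4 (Hardness for Markov policies).** *Consider games with $m=2$, $H=3$, $A=B=4$ and $C^\star\le15^3$. Unless NP = RP, no learner outputs a Markov $10^{-5}$-CCE of every such game with probability at least $2/3$ in time polynomial in $S$.*

**Theorem 4.5 (Hardness in the number of players).** *Consider learners that output an $\varepsilon$-CCE, of any form, with probability at least $2/3$ whenever $C^\star\le C$. Put $M=S+H+\max_iA_i+C+1/\varepsilon$.*

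1. *Unless NP = RP, no such learner runs in time polynomial in $m$ and $M$.*
2. *Under randomized ETH, no such learner runs in time $f(m)M^{o(m)}$ for a computable $f$.*

*Both statements hold even if all but two players have two actions.*

**Theorem 4.6 (Sample complexity lower bound).** *There is an absolute constant $c_1>0$ with the following property. Let $m=2$, $S\ge3$, $A,B,H\ge2$, $C\ge4AB/(S(A+B))$ and $0<\varepsilon\le H/768$. If $K\le c_1CH^3S(A+B)/\varepsilon^2$, then every learner fails to output an $\varepsilon$-CCE with probability at least $1/7$ on some instance with $C^\star\le C$.*

Two consequences deserve mention.

(i) By Theorems 4.2 and 4.6, polynomial time costs at most a logarithmic factor in samples for two players. The instances in Theorem 4.6 are constant-sum, so the general-sum rate equals the zero-sum rate.

(ii) The games in Theorem 4.5 have $|\mathcal A|\le2^mM^2$. Under randomized ETH, time polynomial in $C$, $1/\varepsilon$ and the size of the full joint-action table is therefore impossible as well. Backward induction achieves that time when the table is known, so the hardness comes from partial coverage.

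## 5 Conclusion

Under unilateral coverage, correlated equilibria can be learned in polynomial time when the number of players is fixed and the policy may use memory. Dropping either condition makes the problem NP-hard. For two players the efficient algorithm is also statistically optimal. For $m\ge3$ we do not claim that the factor $\Lambda$ is optimal. The gap is measured from the initial distribution, and the threats need not be subgame perfect.

## References

[1] N. Li, Z. Zheng, W. Ni, H. Shan, W. Zhang, X. Li. Sample-efficient tabular self-play for offline robust reinforcement learning. NeurIPS, 2025.

[2] Q. Cui, S. S. Du. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.

[3] Q. Cui, S. S. Du. Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. NeurIPS, 2022.

[4] Y. Yan, G. Li, Y. Chen, J. Fan. Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.

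[5] Y. Zhang, Y. Bai, N. Jiang. Offline learning in Markov games with general function approximation. arXiv:2302.02571.

[6] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.

[7] C. Chen, Y. Zhang. Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.

[8] A. Nika, D. Mandal, P. Kamalaruban, A. Singla, G. Radanović. Corruption-robust offline multi-agent reinforcement learning from human feedback. arXiv:2603.28281.

[9] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent reinforcement learning. Mathematics of Operations Research, 2024.

[10] Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? ICLR, 2022.

[11] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.

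[12] B. von Stengel, F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. Mathematics of Operations Research, 2008.

[13] M. Littman, P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. Decision Support Systems, 2005.

[14] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica, 1990.

[15] C. Murray, G. Gordon. Finding correlated equilibria in general sum stochastic games. Technical report, Carnegie Mellon University, 2007.

[16] H. Zhang, Y. Cheng, V. Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. EC, 2023.

[17] J. Gan, R. Majumdar. Value-set iteration: computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186.

[18] J. Letchford, L. MacDermed, V. Conitzer, R. Parr, C. Isbell. Computing optimal strategies to commit to in stochastic games. AAAI, 2012.

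[19] J. Thomas, T. Worrall. Self-enforcing wage contracts. Review of Economic Studies, 1988.

[20] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics, 1980.

[21] J. Håstad. Some optimal inapproximability results. Journal of the ACM, 2001.

[22] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences, 2006.

## Appendix A. Preliminaries

### A.1 Concentration

Let $Z$ be a sum of independent $[0,1]$ variables with $\mathbb EZ=\lambda$. Since $\mathbb Ee^{\pm Z}\le\exp((e^{\pm1}-1)\lambda)$, Markov's inequality gives, with probability at least $1-2e^{-\iota}$,
$$\lambda/2-\iota\le Z\le2\lambda+\iota.\tag{4}$$

We also use Bernstein's inequality. With the same probability, the average of $N$ i.i.d. $[0,H]$ variables of variance $\sigma^2$ is within $\sigma\sqrt{2\iota/N}+H\iota/N$ of its mean.

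### A.2 Facts from complexity theory

- Linear programs and convex quadratic programs with rational data and linear constraints can be solved exactly in polynomial time [20].
- For formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than 90% of the clauses [21].
- Deciding whether an $n$-vertex graph has a $k$-clique is NP-hard. An $f(k)n^{o(k)}$ algorithm for it, with $f$ computable, gives a subexponential algorithm for 3SAT [22]. The reduction is deterministic, so it also applies to randomized algorithms. Randomized ETH states that 3SAT has no randomized subexponential algorithm.

### A.3 Conventions for the reductions

Appendices D and E use rewards in $[-1,1]$, equal to zero unless specified. The map $r\mapsto(1+r)/2$ puts them in $[0,1]$ and halves all gaps, so we write $\varepsilon'=2\varepsilon$. The state $\bot$ is absorbing and pays zero. At a step for which a state is not described, it behaves like $\bot$.

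Each reduction builds two games, indexed by $\xi\in\{-1,+1\}$. They differ only in rewards that the behavior policy never reveals, so the learner's output has the same law in both. If the learner succeeds with probability $2/3$ in each, then with probability at least $1/3$ its output is an $\varepsilon'$-CCE of *both* games.

We stop the learner at its time bound and verify the witness extracted from its output. A no-instance is therefore never accepted.

## Appendix B. Proof of Lemma 3.1

Fix $(h,s,\mathbf a)$. The counts $N^{\mathsf a}$ and $N^{\mathsf m}$ in the two halves are binomial with mean $\lambda=Kd_h^{\mathsf b}(s,\mathbf a)/2$. Suppose both satisfy (4). Then
$$N^{\mathsf m}\ge\lambda/2-\iota\ge(N^{\mathsf a}-5\iota)/4,$$
so $N^{\mathsf m}\ge N_h$. Also $N_h\ge(\lambda/2-6\iota)/4-1\ge Kd_h^{\mathsf b}/16-3\iota$. Hence $4\max\{N_h,\iota\}\ge Kd_h^{\mathsf b}/16$. A union bound finishes the proof. ∎

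## Appendix C. Proof of Theorem 4.2

### C.1 Step 1: Controlling the estimation error

We use three lemmas, proved in Appendix G.

**Lemma C.1.** *With probability at least $1-\delta$, the conclusion of Lemma 3.1 holds and every backup computed by Algorithm 2 satisfies*
$$\min\{r_{i,h}+PV,\,H\}\ \le\ \widehat T_{i,h}V\ \le\ r_{i,h}+PV+5\sqrt{\kappa_h\mathrm{Var}_P(V)}+8H\kappa_h+\zeta .$$

Fix a dataset for which this holds. Expectations below are over a fresh episode.

**Lemma C.2.** *Let $\theta=128C^\star S\Lambda\iota/K$. Under $\pi^\star$, and under any deviation from it by one player, $\mathbb E\,\kappa_h(s_h,\mathbf a_h)\le\theta$ for all $h$.*

For a vector-valued function $Y$, write $\mathrm{Var}_p(Y)=\sum_j\mathrm{Var}_p(Y_j)$.

**Lemma C.3.** *For each $s\in\mathcal S$, let $W(s)\subseteq[0,H]^{m+1}$ be compact and convex, and let $Y(s)\in W(s)$. For every $p\in\Delta(\mathcal S)$ there is $z\in\mathcal Z$ whose projections $X(s)$ onto $W(s)$ satisfy*
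$$\|pX-pY\|_2\le\zeta,\qquad\sqrt{\mathrm{Var}_p(X)}\le\sqrt{\mathrm{Var}_p(Y)}+\zeta .$$

The family of projections does not depend on $p$. Concentration is therefore needed for only $|\mathcal Z|$ continuation functions, whereas a net of all such functions would cost a factor of $S$ in samples. A similar projection rule appears in the theory of self-enforcing contracts [19].

### C.2 Step 2: Bounding $\mathrm{Gap}(\widehat\pi)$ by the computed values

Fix $i\in[m]$. Let $J_h^{\mathsf t}(s)$ be the best return of player $i$ from $(h,s)$ against the threat $\nu_i$. If $J^{\mathsf t}_{h+1}\le U_{i,h+1}$, then Lemma C.1 gives
$$r_{i,h}+PJ^{\mathsf t}_{h+1}\le\min\{r_{i,h}+PU_{i,h+1},H\}\le G_{i,h}.\tag{5}$$
By (2), $J_h^{\mathsf t}\le U_{i,h}$. Backward induction proves (5) for all $h$.

Now reveal $z_h$ to player $i$ at the start of each step, which can only help that player. Let $J_h(s,z)$ be its best return from $(h,s,z)$ when nobody has yet disobeyed. Suppose $J_{h+1}\le X_{i,h+1}$. As in (5),
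$$r_{i,h}+PJ_{h+1}(\cdot,z')\le Q_{i,h}(s,\mathbf a,z').$$
After receiving $a_i$, the player either obeys or plays another action and triggers the threat. These options are bounded by the two terms in (3). Thus $J_h(s,z)\le\Phi_i(q_h(\cdot\mid s,z))\le X_{i,h}(s,z)$, which completes a second induction.

The same induction without deviations gives $V_0^{\widehat\pi}\le\mathbb E_{s\sim\varrho}X_{0,1}(s,z_1)$. By (1), every policy satisfies
$$mV_0^\pi+\sum_{i=1}^mV_i^\pi=mH.\tag{6}$$
Each player's best gain is nonnegative, because obeying is allowed. Bounding the largest gain by the sum of the gains, we obtain
$$\mathrm{Gap}(\widehat\pi)\le\mathbb E_{s\sim\varrho}\Big[\min_{x\in\mathcal W_1(s)}\ell(x)\Big]-mH.\tag{7}$$

### C.3 Step 3: Constructing a good point in the value sets

We construct $Y_h(s)\in\mathcal W_h(s)$ backward from $Y_{H+1}=0$. Given $Y_{h+1}$, define for each $(s,\mathbf a)$ and $0\le j\le m$
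$$\psi_h=5\sqrt{\kappa_h\mathrm{Var}_P(Y_{h+1})}+8H\kappa_h+7\zeta,\qquad \bar Q_{j,h}=\min\{r_{j,h}+PY_{j,h+1}+\psi_h,\,H\}.$$
Apply Lemma C.3 to $\mathcal W_{h+1}$, $Y_{h+1}$ and $p=P_{h,s,\mathbf a}$, and call the resulting point $z(s,\mathbf a)$. Lemma C.1 and $\kappa_h\le1$ give
$$Q_{j,h}(s,\mathbf a,z(s,\mathbf a))\le\bar Q_{j,h}(s,\mathbf a)\quad\text{for all }j.$$

Set $Y_{0,h}(s)=\mathbb E_{\mathbf a\sim\pi_h^\star(\cdot\mid s)}\bar Q_{0,h}(s,\mathbf a)$. For $i\in[m]$, set
$$Y_{i,h}(s)=\sum_{a_i}\max\Big\{\sum_{\mathbf a_{-i}}\pi^\star_h(\mathbf a\mid s)\bar Q_{i,h}(s,\mathbf a),\ \ \max_b\sum_{\mathbf a_{-i}}\pi_h^\star(\mathbf a\mid s)G_{i,h}(s,b,\mathbf a_{-i})\Big\}.\tag{8}$$
Then $Y_h(s)\in[0,H]^{m+1}$, and $Y_h(s)\ge\Phi(q)$ for $q(\mathbf a,z')=\pi_h^\star(\mathbf a\mid s)\mathbf 1\{z'=z(s,\mathbf a)\}$. So $Y_h(s)\in\mathcal W_h(s)$.

#### C.3.1 Bounding the penalties before a deviation

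Fix $j$ and let $D_h=H-Y_{j,h}$. With expectations over $\mathbf a\sim\pi_h^\star(\cdot\mid s)$, we have $Y_{j,h}(s)\ge\mathbb E\bar Q_{j,h}\ge\mathbb E\,PY_{j,h+1}$. Therefore $0\le D_h(s)\le\mathbb E\,PD_{h+1}$. Jensen's inequality gives
$$\mathbb E\,\mathrm{Var}_P(Y_{j,h+1})\le\mathbb E\,P(D_{h+1}^2)-D_h(s)^2 .$$
Along $\pi^\star$, the right side telescopes to at most $H^2$. Summing over $j$, then using Cauchy–Schwarz and Lemma C.2, yields
$$\Psi:=\mathbb E_{\pi^\star}\sum_h\psi_h(s_h,\mathbf a_h)\le5\sqrt{(m+1)H^3\theta}+8H^2\theta+7H\zeta.\tag{9}$$
Unrolling the definition of $Y_0$ gives
$$\mathbb E_\varrho Y_{0,1}\le V_0^{\pi^\star}+\Psi.\tag{10}$$

#### C.3.2 Bounding the penalties after a deviation

Fix $i\in[m]$ and define a deviation $\phi$ from $\pi^\star$ as follows.

- Player $i$ obeys while the first term in (8), at its current state and recommendation, attains the maximum.
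- At the first step $\tau$ when this fails, it plays the maximizing $b$. If it never fails, set $\tau=H+1$.
- At steps $h>\tau$, it plays a maximizer of $b\mapsto\mathbb E_{\mathbf a_{-i}\sim\pi^\star_{-i,h}(\cdot\mid s_h)}G_{i,h}(s_h,b,\mathbf a_{-i})$.

Expectations in this subsection are under $\phi\diamond\pi^\star$, and $\mathbf a_h$ is the action played. Let $g_h=G_{i,h}(s_h,\mathbf a_h)$ and $g_{H+1}=0$. Unrolling (8) gives
$$\mathbb E_\varrho Y_{i,1}\le\mathbb E\Big[\sum_{h<\tau}(r_{i,h}+\psi_h)+g_\tau\Big]\le\mathbb E\Big[\sum_{h<\tau}r_{i,h}+g_\tau\Big]+\Psi.\tag{11}$$
The second inequality holds because $\psi_h\ge0$ and play follows $\pi^\star$ before $\tau$.

Let $\mathcal F_h$ contain everything up to and including the actions at step $h$. At $(h,s_h,\mathbf a_h)$, put
$$u_h=PU_{i,h+1},\qquad v_h=\mathrm{Var}_P(U_{i,h+1}),\qquad c_h=5\sqrt{\kappa_hv_h}+8H\kappa_h+\zeta,$$
and let $\Gamma=\mathbb E\sum_{h=\tau}^Hc_h$. On the event $\{\tau\le h\}\in\mathcal F_h$,
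$$g_h\le r_{i,h}+u_h+c_h,\qquad 0\le U_{i,h+1}(s_{h+1})\le\mathbb E[g_{h+1}\mid\mathcal F_h,s_{h+1}].\tag{12}$$
The first bound is Lemma C.1. The second follows by taking $\nu=\pi^\star_{-i,h+1}$ in (2), and is trivial for $h=H$.

Chaining (12) gives $\mathbb Eg_\tau\le\mathbb E\sum_{h\ge\tau}r_{i,h}+\Gamma$. Since $\pi^\star$ has gap zero, (11) becomes
$$\mathbb E_\varrho Y_{i,1}\le V_i^{\phi\diamond\pi^\star}+\Psi+\Gamma\le V_i^{\pi^\star}+\Psi+\Gamma.\tag{13}$$

We bound $\Gamma$ by a self-bounding argument, as in [6, 1]. By (12), $g_h^2-u_h^2\le2H(1+c_h)$. Together with Jensen's inequality, this gives on $\{\tau\le h\}$
$$v_h\le\mathbb E[g_{h+1}^2\mid\mathcal F_h]-u_h^2\le\mathbb E[g_{h+1}^2\mid\mathcal F_h]-g_h^2+2H(1+c_h).$$
Telescoping yields $\mathbb E\sum_{h\ge\tau}v_h\le2H^2+2H\Gamma$. By Cauchy–Schwarz, Lemma C.2 and the AM–GM inequality,
$$\Gamma\le5\sqrt{H\theta(2H^2+2H\Gamma)}+8H^2\theta+H\zeta\le5\sqrt{2H^3\theta}+\frac\Gamma2+33H^2\theta+H\zeta.$$
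Hence
$$\Gamma\le15\sqrt{H^3\theta}+66H^2\theta+2H\zeta.\tag{14}$$

### C.4 Step 4: Summing up

Insert $Y_1(s)$ into (7) and apply (6), (9), (10), (13) and (14). Since $10\sqrt{m+1}+15\le25\sqrt m$ for $m\ge2$,
$$\mathrm{Gap}(\widehat\pi)\le25\sqrt{m^3H^3\theta}+82mH^2\theta+16mH\zeta .$$
With $c_0=128\cdot10^4$, we have $\theta\le10^{-4}\varepsilon^2/(m^3H^3)$. As $\varepsilon\le H$, the three terms are at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$.

For the running time, introduce one variable for each outer maximum in (3). This describes $\mathcal W_h(s)$ by linear constraints of size polynomial in $m$, $|\mathcal A|$ and $|\mathcal Z|$. Algorithm 2 solves at most $HS(m+|\mathcal Z|)$ linear or convex quadratic programs. Every backup is rounded to a multiple of $\zeta$, so bit lengths do not grow across steps. The first fact in A.2 gives the stated time. ∎

## Appendix D. Proof of Theorem 4.4

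### D.1 Step 1: Constructing the hard instances

Take a formula with three literals per clause, and set $\eta=10^{-3}$ and $\varepsilon'=2\cdot10^{-5}$. Besides $\bot$, there is one state for each clause, literal and variable. The initial state is a uniformly random clause. The players choose $a,b\in\{0,1,2,3\}$.

- **At a clause ($h=1$).** If $a=b=j\ge1$, the game moves to the $j$th literal of the clause. Otherwise it moves to $\bot$. Player 1 receives $\xi$ if $a=b=0$. Player 2 receives $-\eta$ if $b\notin\{0,a\}$.
- **At a literal of variable $x$ ($h=2$).** Player 2 receives $\xi$ if $a=b=0$. At a positive literal, $a\ne0$ pays player 1 the reward $-1$ and leads to $x$, while $a=0$ leads to $\bot$. At a negative literal, $a\neq0$ leads to $\bot$, while $a=0$ leads to $x$.
- **At a variable ($h=3$).** Player 1 receives $1$ if $b=1$.

The behavior policy is uniform on the 15 joint actions other than $(0,0)$. Its episodes can be generated from the formula and never reveal $\xi$.

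For a Markov policy, let $v_x$ be the probability of $b=1$ at $x$. Define the loss of a literal by $L=1-v_x$ if it is positive and $L=v_x$ if it is negative. When player 2 obeys, player 1's expected return from that literal state is
$$L\cdot\big(\mathbf 1\{a=0\}-\mathbf 1\{\text{the literal is positive}\}\big).\tag{15}$$

### D.2 Step 2: Verifying coverage

Given a satisfying assignment, let $\pi^\star$ play $(j,j)$ at each clause, where literal $j$ is true. It plays $(1,1)$ at true literals, at true variables and at $\bot$, and $(1,2)$ at false variables. At false literals it plays $(0,0)$ if $\xi=1$ and $(0,1)$ if $\xi=-1$.

True literals have $L=0$ and false literals have $L=1$. By (15), no one-step deviation is profitable at a literal. At a variable, neither player affects its own reward. At a clause, both players have value zero and every deviation earns at most zero. So $\pi^\star$ is a perfect NE.

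A unilateral deviation never reaches a false literal, and hence never produces $(0,0)$. Each of its trajectories is at most $15^3$ times as likely as under the behavior policy. Thus $C^\star\le15^3$.

### D.3 Step 3: Extracting an assignment

Let $\pi$ be a Markov $\varepsilon'$-CCE of both games. Under $\pi$, define:

- $p_1=\mathbb P(b_1=0)$, $u_1=\mathbb P(a_1=b_1=0)$ and $D=\mathbb P(b_1\notin\{0,a_1\})$;
- $p_2$, the probability of reaching a literal and playing $a_2=0$ there;
- $u_2$, the probability of reaching a literal and playing $a_2=b_2=0$ there;
- $L_+=\mathbb E[L\,\mathbf 1\{\text{a positive literal is reached}\}]$, and $L_-$ likewise for negative literals.

Then $V_2^\pi=-\eta D+\xi u_2$. By (15), $V_1^\pi=W+\xi u_1$, where $W\le p_2-L_+$ does not depend on $\xi$.

Each player has the following two coarse deviations. The first plays $0$ at step 1. The second plays a uniform action in $\{1,2,3\}$ at step 1, and then $0$. The second deviation reaches every literal with at least one third of its probability under $\pi$. Because $\pi$ is Markov, the opponent's action distribution at each state is unchanged. We obtain four inequalities.

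| Player | Deviation | Game | Consequence |
|---|---|---|---|
| 1 | first | $\xi=+1$ | $p_1\le W+u_1+\varepsilon'$ |
| 1 | second | $\xi=-1$ | $L_-/3\le W-u_1+\varepsilon'$ |
| 2 | first | $\xi=-1$ | $0\le-\eta D-u_2+\varepsilon'$ |
| 2 | second | $\xi=+1$ | $p_2/3-\eta\le-\eta D+u_2+\varepsilon'$ |

The last two give $D\le\varepsilon'/\eta$ and $p_2\le3\eta+6\varepsilon'$. The first two give $p_1+2L_++L_-/3\le2p_2+2\varepsilon'$.

Set $x$ to true exactly when $v_x\ge1/2$. From a violated clause, play either moves to $\bot$ or reaches a literal with $L\ge1/2$. The fraction of violated clauses is therefore at most
$$D+p_1+2L_++2L_-\le D+12p_2+12\varepsilon'\le\frac{\varepsilon'}\eta+36\eta+84\varepsilon'<0.06 .$$
By A.2 and A.3, a polynomial-time learner would imply NP = RP. ∎

## Appendix E. Proof of Theorem 4.5

A policy with memory can answer differently after different histories, so the previous reduction no longer applies. We instead use the players' incentives to hold the policy to its earlier choices.

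### E.1 Step 1: Constructing the hard instances

Take a simple graph on $[n]$ and an integer $2\le k\le n$. For $x,y\in[n]$, define
$$f_+(y)=1-(1-y/n)^2,\quad f_-(y)=1-(y/n)^2,\quad w_+(x)=x/n,\quad w_-(x)=1-x/n .$$
This is Brier's quadratic scoring rule. With $g(x)=1-w_+(x)w_-(x)\in[3/4,1]$, it satisfies
$$w_+(x)f_+(y)+w_-(x)f_-(y)=g(x)-(x-y)^2/n^2 .\tag{16}$$

The game has $m=2k+4$ players. Two *choosers* have action set $[n]^2$. Two *auditors* and $2k$ *guards*, named $j^+$ and $j^-$ for $j\in[k]$, have action set $\{0,1\}$. A joint action has one *fault* for each auditor or guard who plays $1$, and one more if the choosers disagree. Any fault sends the game to $\bot$.

The horizon is $H=k+2$ and the initial state is fixed. Faultless play proceeds as follows.

- At step $j\le k$, if the choosers name $(x,x')$, the game moves to state $(j,x)$.
- At step $k+1$, the game moves to a uniformly random pair state $\{j,j'\}$, with $j<j'$ in $[k]$.
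- At that pair state the choosers name $(y,y')$. If this is an edge, guards $j^\pm$ receive $f_\pm(y)$ and guards $j'^\pm$ receive $f_\pm(y')$.

There are two other rewards. Guard $j^\pm$ receives $\frac2kf_\pm(x)$ for playing $1$ at state $(j,x)$. Outside $\bot$, an auditor who plays $1$ in a joint action with at least two faults receives $\xi$. Every guard's total return lies in $[0,1]$.

At each state, the behavior policy is uniform on faultless joint actions with probability $1-1/H$. Otherwise it is uniform on those with exactly one fault. It never reveals $\xi$, and its episodes can be generated from the graph.

### E.2 Step 2: Verifying coverage

Suppose $x_1^\star,\dots,x_k^\star$ form a clique. Let $\pi^\star$ play a pure faultless action at the initial state, at the states $(j,x_j^\star)$, at the pair states and at $\bot$. The choosers name $x_j^\star$ at step $j\le k$, and $(x_j^\star,x_{j'}^\star)$ at $\{j,j'\}$.

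A random pair contains $j$ with probability $2/k$. Before the pair is drawn, guard $j^\pm$ therefore expects $\frac2kf_\pm(x_j^\star)$, and no fault pays it more. At a pair state a fault pays it zero. Choosers and auditors receive zero under every unilateral deviation. So $\pi^\star$ is an NE from each of these states.

Unilateral deviations cannot reach the remaining states. There, let the choosers agree, let all guards play $1$, and let the auditors play $1$ exactly when $\xi=1$. This is an equilibrium at each such state, so $\pi^\star$ is pure and perfect.

A unilateral deviation uses only joint actions with at most one fault. The behavior policy gives each of them probability at least $1/(Hmn^4)$. It reaches each nonabsorbing state, at that state's step, with probability at least $1/(3n^2)$. It is at $\bot$ with probability at least $1/H$ at every step $h\ge2$. Hence $C^\star\le C:=3H^2mn^6$.

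### E.3 Step 3: Extracting a clique

Let $\pi$ be any $\varepsilon'$-CCE of both games. Let $\tau$ be the first step with a fault under $\pi$, with $\tau=H+1$ if there is none, and let $p=\mathbb P(\tau\le H)$. We couple each deviation with obedient play by sharing the seed and the transition randomness.

**Faults are rare.** An auditor's value is $\xi u$ for some $u\ge0$ that does not depend on $\xi$. When $\xi=-1$, always playing $0$ earns zero, so $u\le\varepsilon'$. When $\xi=+1$, consider playing $1$ at step $t$ only. This earns $1$ whenever $\tau=t$ and that step contains a fault not due to this auditor. That event therefore has probability at most $u+\varepsilon'\le2\varepsilon'$. The two auditors' events cover $\{\tau=t\}$, so
$$p\le4H\varepsilon'.\tag{17}$$

**Final answers agree with earlier choices.** On $\{\tau\ge H\}$, let $x_1,\dots,x_k$ be the vertices chosen, and let $I_j$ indicate that the random pair contains $j$. Let $E_j$ be the event that $\tau>H$, $I_j=1$, and the final answer either is not an edge or names a vertex other than $x_j$ for index $j$.

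Consider the coarse deviation in which guard $j^\pm$ plays $1$ at $(j,x)$ with probability $w_\pm(x)$, and otherwise plays $0$. Let $\rho_\pm$ be that guard's return under obedient play. On $\{\tau>H\}$, its gain, averaged over its own coin, is $w_\pm(x_j)\big(\frac2kf_\pm(x_j)-\rho_\pm\big)$. Elsewhere its gain is at least $-1$.

By (16), and since a non-edge pays $0\le g(x_j)-1/n^2$, on $\{\tau>H\}$ we have
$$w_+(x_j)\rho_++w_-(x_j)\rho_-\le I_j\,g(x_j)-\mathbf 1_{E_j}/n^2 .$$
Adding the CCE conditions of the two guards gives
$$2\varepsilon'\ge\mathbb E\big[\mathbf 1\{\tau>H\}\,g(x_j)(2/k-I_j)\big]+\mathbb P(E_j)/n^2-2p .$$
Both $x_j$ and the event $\{\tau\ge H\}$ are determined before the pair is drawn. The expectation above would thus be zero with $\{\tau\ge H\}$ in place of $\{\tau>H\}$, so it is at least $-p$. By (17),
$$\mathbb P(E_j)\le n^2(2\varepsilon'+3p)\le13Hn^2\varepsilon'.$$

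**Putting all together.** Suppose $\tau\ge H$ and $x_1,\dots,x_k$ do not form a $k$-clique. With conditional probability at least $1/\binom k2$, the drawn pair has $x_j$ and $x_{j'}$ nonadjacent or equal. In that case $\tau=H$, or one of $E_j,E_{j'}$ occurs. One episode of $\pi$ therefore fails to produce a clique with probability at most
$$p+\binom k2\big(p+13kHn^2\varepsilon'\big)\le14k^3Hn^2\varepsilon'.$$

Take $\varepsilon'=1/(28k^3Hn^2)$. By A.3, running the learner and then one episode finds a clique with probability at least $1/6$ whenever one exists. Here $m=2k+4$ and $M\le n^{O(1)}$, with an absolute exponent. Both claims follow from A.2. ∎

## Appendix F. Proof of Theorem 4.6

The construction follows the pattern of [6, 4]. We give the proof because it must cover correlated outputs with memory.

### F.1 Step 1: Constructing the hard instances

Let $H'=\lfloor H/2\rfloor$, $\Delta=192\varepsilon/H\le1/4$ and $\vartheta\in\{1,2\}^{H'}$. Only three states are used: the initial state $s_0$ and two absorbing states $s_+,s_-$. The rewards are $r_1=\mathbf 1\{s=s_+\}$ and $r_2=1-r_1$.

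At step $h\le H'$, state $s_0$ moves to $s_+$ with probability $p_h(a,b)/H$, moves to $s_-$ with probability $(1-p_h(a,b))/H$, and otherwise stays. After step $H'$ it is absorbing. Here
$$p_h(a,1)=\tfrac12+\Delta\mathbf 1\{a=\vartheta_h\},\qquad p_h(a,b)=1\quad(b\ne1).$$
For any way of playing,
$$V_1=\sum_{h\le H'}w_h\,\mathbb E[p_h(a_h,b_h)\mid s_h=s_0],\qquad w_h=\Big(1-\frac1H\Big)^{h-1}\frac{H-h}H\ge\frac14 .$$
Thus playing $(\vartheta_h,1)$ is an NE, with value $v^\star=(\frac12+\Delta)\sum_hw_h$ for player 1.

The behavior policy is uniform. Its episodes start at $s_0$ with probability $\lambda=2AB/(CS(A+B))\le1/2$, and otherwise at $s_+$ or $s_-$ with equal probability. At all three states, $d_h^{\mathsf b}(s,a,b)\ge\lambda/(2AB)$. Hence $C^\star\le C$.

### F.2 Step 2: Reducing to hypothesis testing

For an output policy, let $\mu_h$ be the law of $a_h$ given $s_h=s_0$ when player 2 always plays $1$. The probability of staying at $s_0$ depends on neither the actions nor $\vartheta$, so $\mu_h$ is determined by the output alone. Put $\alpha_h=1-\mu_h(\vartheta_h)$, and let $\bar\alpha$ be its average over $h\le H'$.

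By playing $\vartheta$, player 1 obtains at least $v^\star$. By always playing $1$, player 2 holds player 1 to $v^\star-\Delta\sum_hw_h\alpha_h$. The game is constant-sum, so the gains of these two coarse deviations sum to at least
$$\Delta H'\bar\alpha/4\ge16\varepsilon\bar\alpha .$$
The output is therefore not an $\varepsilon$-CCE if $\bar\alpha>1/8$.

Suppose $\vartheta$ and $\vartheta'$ differ only at step $h$. Exactly two transition distributions differ. Each is sampled with probability at most $\lambda/(AB)$ per episode and contributes KL divergence at most $6\Delta^2/H$. The KL divergence between the datasets is thus at most $12K\lambda\Delta^2/(ABH)$, which is at most $1/2$ for $c_1=1/(48\cdot192^2)$.

Pinsker's inequality and $\mu_h(1)+\mu_h(2)\le1$ give $\mathbb E_\vartheta\alpha_h+\mathbb E_{\vartheta'}\alpha_h\ge1/2$. Averaging over $h$ and $\vartheta$ shows that some $\vartheta$ has $\mathbb E_\vartheta\bar\alpha\ge1/4$. Since $\bar\alpha\le1$, this instance has $\mathbb P_\vartheta(\bar\alpha>1/8)\ge1/7$. ∎

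## Appendix G. Proofs of Lemmas for Theorem 4.2

### G.1 Proof of Lemma C.1

For each $(h,s,\mathbf a)$, draw in advance an infinite i.i.d. list from $P_{h,s,\mathbf a}$. The lists are independent of one another and of the auxiliary half. Generate the main half by reading the next unused list entry at each visit.

Consider the ideal run of Algorithm 2 that uses the first $N_h(s,\mathbf a)$ entries of each list. It equals the real run on the event of Lemma 3.1. Condition on the auxiliary half and on the lists for steps after $h$. The $m+(m+1)|\mathcal Z|$ vectors backed up at step $h$ are then fixed, and the step-$h$ entries remain i.i.d.

Fix one such vector $V$ and a pair $(s,\mathbf a)$, and write $\kappa=\kappa_h(s,\mathbf a)$. If $N_h\le\iota$, then $\kappa=1$ and the claim is immediate. Otherwise put
$$\sigma^2=\mathrm{Var}_P(V),\qquad\widehat\sigma^2=\mathrm{Var}_{\widehat P}(V),\qquad E=|(\widehat P-P)V|.$$
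Apply Bernstein's inequality to $V$, and (4) to $(V-PV)^2/H^2$. With probability at least $1-4e^{-\iota}$,
$$E\le\sigma\sqrt{2\kappa}+H\kappa,\qquad\sigma^2/2-H^2\kappa\le\widehat\sigma^2+E^2\le2\sigma^2+H^2\kappa .$$

Since $\sigma\le H/2$ and $\kappa\le1$, we have $E^2\le3H^2\kappa$. Hence $\sigma^2\le2\widehat\sigma^2+8H^2\kappa$, and so $E\le2\widehat\sigma\sqrt\kappa+5H\kappa=\beta$. This proves the lower bound.

In the other direction, $\beta\le2\sigma\sqrt{2\kappa}+7H\kappa$, so $E+\beta\le5\sigma\sqrt\kappa+8H\kappa$. Rounding adds at most $\zeta$, which proves the upper bound.

Including Lemma 3.1, the total failure probability is at most $4HS|\mathcal A|(m+1)(1+|\mathcal Z|)e^{-\iota}\le\delta$. ∎

### G.2 Proof of Lemma C.2

Against the product policy $\pi^\star$, player $i$ faces an MDP, and its recommendations are independent private randomness. So $\mathbb E\kappa_h(s_h,\mathbf a_h)$ is maximized by a deterministic Markov policy. The step-$h$ occupancy $d$ of that policy has at most $S\prod_{j\ne i}A_j\le S\Lambda$ nonzero entries. Lemma 3.1 and Definition 4.1 give
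$$\sum_{s,\mathbf a}d\,\kappa_h\le\frac{64C^\star\iota}K\sum_{d>0}\frac d{\min\{d,1/(S\Lambda)\}}\le\frac{64C^\star\iota}K\sum_{d>0}(1+S\Lambda d)\le\theta .$$
Obeying is itself a deviation, so the bound also holds under $\pi^\star$. ∎

### G.3 Proof of Lemma C.3

Let $y=pY$ and $L=(m+1)H^2/\zeta^2$. Let $X^\circ$ minimize
$$F(X)=\sum_sp(s)\|X(s)-y\|_2^2+L\|pX-y\|_2^2$$
over $\prod_sW(s)$. Then $F(X^\circ)\le F(Y)=\mathrm{Var}_p(Y)\le(m+1)H^2/4$. Therefore
$$\mathrm{Var}_p(X^\circ)\le\mathrm{Var}_p(Y),\qquad\|pX^\circ-y\|_2\le\zeta/2 .$$

Put $z^\circ=y-L(pX^\circ-y)$. The gradient of $F$ at $X^\circ$ in block $s$ is $2p(s)(X^\circ(s)-z^\circ)$. Whenever $p(s)>0$, first-order optimality gives
$$\langle X^\circ(s)-z^\circ,\,w-X^\circ(s)\rangle\ge0\qquad\text{for all }w\in W(s).$$
This says that $X^\circ(s)$ is the projection of $z^\circ$ onto $W(s)$.

Finally, $\|z^\circ\|_\infty\le H+L\zeta/2\le R$, so some $z\in\mathcal Z$ has $\|z-z^\circ\|_2\le\zeta/2$. Projections onto convex sets are 1-Lipschitz, so the projections $X(s)$ of $z$ satisfy $\|X(s)-X^\circ(s)\|_2\le\zeta/2$ whenever $p(s)>0$. The triangle inequality gives both claims. ∎
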